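# A Short Proof of Dynamic Reduction for Terminating Post Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduction theorem of Günther, Laarman, Sokolova and Weissenbacher states that running transactions atomically preserves reachability of errors, even when movers commute only up to bisimulation. As printed, the theorem is false: a four-state system shows that its axiom "post phases terminate" is formalized too weakly. We prove the theorem under either of two repairs of this axiom. The first forbids infinite post phases and holds for the instrumented programs of Günther et al. The second demands a way out of every post phase that survives bisimulation. The other axioms and the conclusion are unchanged.

The proof needs three short lemmas and builds no normal form for executions. An extremal choice of error path selects one transaction to run first, and induction on the path length does the rest. Under the printed axioms alone, the same argument shows that the reduction can miss an error only if it admits an infinite post phase.

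## 1 Introduction

A model checker for concurrent software spends much of its effort on interleavings that make no difference to the property being checked. Lipton's reduction [10] avoids many of them by grouping the steps of a thread into *transactions*. A transaction has a pre phase of right movers, a commit step, and a post phase of left movers. Other threads are scheduled only between transactions.

Günther et al. [7] let the phases depend on conditions evaluated at run time. Exchanging two steps can then alter the phase of a thread, so the two orders lead to states that are merely bisimilar. Their main theorem [7, Theorem 1] asserts that the reduction still preserves reachability of errors. One cannot simply apply a classical theorem to the bisimulation quotient, because phases are not defined on it.

The proof in [7] follows Flanagan and Qadeer [5]. By nested inductions, it rearranges a whole execution into committed transactions followed by uncommitted ones. It then completes the unfinished post phases, restoring this normal form after every added step. Much of the effort goes into maintaining the normal form while phases change.

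We extract just one transaction at a time. Among the error paths of a given length, we choose one whose *first commit comes as late as possible*, and we move the committing thread to the front. That thread must still commit, since otherwise the first commit would have come later. We then finish its post phase without lengthening the rest of the error path. What remains is a shorter error path, to which induction applies.

The second half of this argument exposes a defect in the original statement. Its termination axiom says only that a post phase *can* end, and Sec. 2 shows that this is insufficient. No proof of the literal statement is therefore possible. Sec. 4 gives two ways to repair the axiom and states the theorem under either one. It also states what survives without a repair. Appendix A contains the complete proofs, which use no external results, and Sec. 5 traces the ideas we borrow.

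## 2 Motivating Examples

Changing phases cause two difficulties. We describe them informally here; the definitions follow in Sec. 4.

**A commit that disappears.** Thread 1 takes a step $\alpha$ into its pre phase and then a step $\beta$ into an error. Thread 2 has a single step $\gamma$, which may always end in a pre-commit location. Once $\alpha$ has happened, $\gamma$ may instead commit by ending in an external location, that is, one outside any transaction. The two locations are bisimilar.

Consider the error path $\alpha\gamma\beta$ in which $\gamma$ commits. The classical rule runs the first thread to commit first, which gives $\gamma\alpha\beta$. Now $\gamma$ no longer commits. In fact, thread 2 cannot complete any transaction from the initial state. The failed attempt has nevertheless made progress, because the first commit has moved from position 2 to position 3. This is why we maximize that position.

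**An exit that disappears.** Thread 1 alternates between an external location $a$ and a post-commit location $b$. Thread 2 can move from its external location $0$ to its error location $\bot$, but only while thread 1 is at $b$. Until that happens, thread 1 may also idle at $b$. The complete system is

$$
(a,0)\;\rightleftarrows_1\;(b,0)\;\to_2\;(b,\bot)\;\rightleftarrows_1\;(a,\bot),
\qquad (b,0)\to_1(b,0). \tag{1}
$$

Thread 1 can always leave its post phase. Its exit from $(b,\bot)$ also moves left over the step of thread 2, up to the bisimilarity of $(a,\bot)$ and $(b,\bot)$. In doing so, however, the exit turns into the idle step. The reduced system never schedules thread 2 at $(b,0)$, so it misses the error.

## 3 Preliminaries

A *transition system* consists of a set $S$ of states and a relation $\to_i\;\subseteq S\times S$ for each thread $i$. We put $\to\;=\bigcup_i\to_i$. The set $S$ may be infinite. A path records the thread that takes each step, and an *$i$-step* is a step of thread $i$. A finite path $\pi$ has $|\pi|$ steps and ends in $\mathrm{last}(\pi)$.

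A relation *preserves* a set $X\subseteq S$ if any two related states are both inside or both outside $X$.

**Bisimulation.** An equivalence $\sim$ on $S$ is a *thread bisimulation* if, for every thread $i$, whenever $\sigma\sim\sigma'$ and $\sigma\to_i\tau$, there is a $\tau'$ with $\sigma'\to_i\tau'$ and $\tau\sim\tau'$. Any path from $\sigma$ can then be *replayed* from $\sigma'$: the same threads move in the same order, through pairwise equivalent states.

Given thread bisimulations $\cong_i$ and a set $Z$ of threads, let $\cong_Z$ be the equivalence generated by the $\cong_i$ with $i\in Z$. Matching a step along a chain of equivalences shows that $\cong_Z$ is again a thread bisimulation. It preserves every set that all its generators preserve. We write $\cong$ when $Z$ contains all threads.

## 4 Dynamic Reduction

We recall the setting of [7], repair its termination axiom, and state the reduction theorem. The numbered results are proved in Appendix A.

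### 4.1 Transaction Systems

For a thread $i$, the sets $\mathcal R_i$, $\mathcal L_i$ and $\mathcal N_i$ contain its *pre-commit*, *post-commit* and *external* states. The external states split into errors $\mathcal E_i$ and non-errors $\mathcal F_i$. We keep the item numbers of [7, Definition 5].

**Definition 1 (transaction system).** A *parallel transaction system* is a transition system with such sets and a thread bisimulation $\cong_i$ for each thread, satisfying the following for all $i$ and all $j\ne i$.

1. $S=\mathcal R_i\uplus\mathcal L_i\uplus\mathcal N_i$ and $\mathcal N_i=\mathcal E_i\uplus\mathcal F_i$.
2. For each $\sigma\in\mathcal L_i$ there is a $\sigma'\in\mathcal N_i$ with $\sigma\to_i^+\sigma'$.
3. $\to_i$ preserves each of $\mathcal R_j,\mathcal L_j,\mathcal E_j,\mathcal F_j$.
4. No $i$-step leaves $\mathcal E_i$.
5. No $i$-step leads from $\mathcal L_i$ to $\mathcal R_i$.
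6. $\cong_i$ preserves $\mathcal E_i$.
7. $\cong_i$ preserves each of $\mathcal R_j,\mathcal L_j,\mathcal E_j,\mathcal F_j$.
8. If $\sigma\to_j\tau\to_i\rho$ and $\tau\in\mathcal R_j$, then $\sigma\to_i\tau'\to_j\rho'$ for some $\tau'$ and some $\rho'\cong_i\rho$.
9. If $\sigma\to_j\tau\to_i\rho$ and $\tau\in\mathcal L_i$, then $\sigma\to_i\tau'\to_j\rho'$ for some $\tau'$ and some $\rho'\cong_{\{i,j\}}\rho$.

Items 8 and 9 spell out right and left commutativity up to bisimulation. (The diagram for left commutativity in [7, Definition 4] has its thread labels interchanged. Item 9 follows Sec. 3 and the proofs of that paper.)

**Definition 2 (block reduction).** Write $\sigma\hookrightarrow_i\tau$ if $\sigma\to_i\tau$ and $\sigma\in\mathcal N_j$ for all $j\neq i$. A *block step* $\sigma\leadsto_i\tau$ is given by a nonempty $\hookrightarrow_i$-path from $\sigma\in\mathcal N_i$ to $\tau\in\mathcal N_i$ whose inner states lie outside $\mathcal N_i$. Put

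$$
\hookrightarrow\;=\bigcup_i\hookrightarrow_i,\qquad
\leadsto\;=\bigcup_i\leadsto_i,\qquad
\mathcal N=\bigcap_i\mathcal N_i,\qquad
\mathcal E=\bigcup_i\mathcal E_i .
$$

### 4.2 Termination

Theorem 1 of [7] claims that, in every parallel transaction system, a state of $\mathcal N$ reaches $\mathcal E$ by $\to$ if and only if it does so by $\leadsto$. Our second example refutes this.

**Proposition 1.** *System (1) is a parallel transaction system. Its state $(a,0)\in\mathcal N$ reaches $\mathcal E$ by $\to$ but not by $\leadsto$.*

The gap is in [7, Appendix A.2]. There, post-commit steps are appended and moved left until the thread becomes external, and finiteness of the system is said to end this process. In (1), every appended step becomes the idle step, so the process continues forever. Either of the following conditions on a thread $i$ excludes the problem.

**Definition 3 (termination conditions).**

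- **T1.** There is no infinite path of $i$-steps within $\mathcal L_i$.
- **T2.** For each $\sigma\in\mathcal L_i$ there is a $\sigma'$ with $\sigma\to_i^+\sigma'$ that is not $\cong$-equivalent to any state of $\mathcal L_i$.

Condition T1 reads "post phases terminate" as *must* terminate. The instrumentation of [7, Table 1] satisfies it. Its only edges between post-commit locations have the form $l_a^L\to l_a^{L'}$ or $l_a^{L'}\to l_b^L$. Here $(l_a,l_b)$ is an edge of the finite control flow graph, and $l_a$ lies outside a fixed set of locations that meets every cycle. An infinite post phase would trace a cycle avoiding that set. The repair thus costs nothing in the application for which the theorem was designed.

Condition T2 is item 2 taken up to bisimulation, and it permits loops in the post phase. If $\cong_i$ preserves $\mathcal L_i$, then so does $\cong$ by item 7, and T2 follows from item 2. In particular, T2 adds nothing in the classical case where all bisimulations are the identity.

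### 4.3 Reduction

**Theorem 1.** *Consider a parallel transaction system in which each thread satisfies T1 or T2, and let $p\in\mathcal N$. Then $p\to^*q$ for some $q\in\mathcal E$ if and only if $p\leadsto^*q'$ for some $q'\in\mathcal E$.*

*Moreover, for every thread $e$, if $p$ reaches $\mathcal E_e$ in $n$ steps, then it reaches $\mathcal E_e$ in at most $n$ block steps.*

The proof uses T1 and T2 only to stop one iteration. It therefore also describes the only way in which the printed statement can fail.

**Corollary 1.** *In an arbitrary parallel transaction system, suppose that $p\in\mathcal N$ reaches $\mathcal E$ by $\to$ but not by $\leadsto$. Then, for some thread $i$, there is an infinite path $p\hookrightarrow^*\sigma_0\hookrightarrow_i\sigma_1\hookrightarrow_i\cdots$ with all $\sigma_k\in\mathcal L_i$.*

The appendix of [7] also asserts $q'\cong q$, which its main theorem does not. This addition fails even with identity bisimulations and no post phases. Take two independent threads, one stepping into its pre phase and the other into an error. The resulting state $q$ is outside $\mathcal N$, whereas block steps never leave $\mathcal N$.

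## 5 Related Work

Movers and the exchange of adjacent steps are due to Lipton [10]. Lamport and Schneider [9] and Cohen and Lamport [2] extend the method to further properties, and Cohen [1] treats it algebraically. Serializing transactions in the order of their commit points is classical and goes back to two-phase locking [3].

The closest work is that of Günther et al. [7], from which we take Definitions 1 and 2 and the conclusion of Theorem 1. They build on the phases and the proof method of Flanagan and Qadeer [5]. Flanagan and Freund [4] likewise arrange an execution into committed and uncommitted blocks and then complete the unfinished ones. In [4, 5], exchanging steps does not change phases. The extremal choice in our Lemma 2 replaces the normal form and handles changing phases at the same time. We have not seen it in earlier work.

The step iterated in Lemma 3 comes from Valmari's stubborn set arguments [11]: move a relevant step of the error path to the front, or take an extra step that does not lengthen the path. Proposition 1 is an instance of the *ignoring problem* known from that setting. Condition T2 resembles Valmari's use of may-termination to avoid that problem [12]. Requirements like T1 are common for left movers; a recent example is the work of Gangamreddypalli et al. [6].

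Laarman [8] derives stubborn transaction reduction from the theorem of [7], with a termination condition of the same form as item 2. Proposition 1 concerns the abstract theorem. We make no claim about the more specific systems of [8].

## 6 Conclusions

The dynamic reduction theorem needs a stronger termination axiom than the printed one, and either T1 or T2 suffices. With that repair, it follows by extracting one transaction at a time from an error path. Right movers provide a thread that can commit on its own, and left movers let it finish.

## A Dynamic Reduction

Fix a parallel transaction system and a thread $e$. An *error path* is a finite path ending in $\mathcal E_e$. No step leaves $\mathcal E_e$ (items 3 and 4), and $\cong$ preserves $\mathcal E_e$ (items 6 and 7). A step $\sigma\to_j\tau$ is a *pre-step* if $\tau\in\mathcal R_j$.

### A.1 Error Paths

**Lemma 1 (swap).** *Let an error path $\pi$ contain $\sigma\to_j\tau\to_i\rho$ with $j\ne i$, where (a) $\tau\in\mathcal R_j$ or (b) $\tau\in\mathcal L_i$. Then there is an error path $\pi'$ that agrees with $\pi$ up to $\sigma$, has the thread sequence of $\pi$ with these two entries exchanged, and satisfies $\mathrm{last}(\pi')\cong\mathrm{last}(\pi)$.*

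*In case (a), $\pi'$ can be chosen so that all pre-steps of threads other than $i$ remain pre-steps.*

*Proof.* Item 8 or item 9, respectively, gives $\sigma\to_i\tau'\to_j\rho'$. Replay the rest of $\pi$ from $\rho'$, using $\cong_i$ in case (a) and $\cong_{\{i,j\}}$ in case (b). The new last state is equivalent to the old one, so it lies in $\mathcal E_e$.

In case (a), we have $\rho\in\mathcal R_j$ by item 3. By item 7, $\cong_i$ preserves $\mathcal R_k$ for every $k\neq i$. Hence $\rho'\in\mathcal R_j$, and the replayed pre-steps of each such $k$ are again pre-steps. ∎

**Lemma 2 (some thread commits alone).** *If $p\notin\mathcal E_e$ has an error path of length $n$, then it has one of length $n$ that begins with $p\to_i^+\sigma$ for some thread $i$, where $\sigma\notin\mathcal R_i$ and the inner states of this prefix lie in $\mathcal R_i$.*

*Proof.* Every error path from $p$ has a step that enters $\mathcal E_e$. By item 3 this is an $e$-step, so it is not a pre-step. Among the error paths of length $n$ from $p$, choose one for which the position $m$ of the first non-pre-step is **maximal**. Let $i$ be the thread of that step. Then:

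$$
\text{among the first } m \text{ steps, all steps of threads other than } i \text{ are pre-steps.}\tag{$*$}
$$

As long as the first $m$ steps contain a step of another thread directly followed by an $i$-step, swap the two by Lemma 1(a). Property $(*)$ permits the swap and still holds afterwards. Each swap moves an $i$-step to the left, so the process stops. We obtain an error path of length $n$ in which, among the first $m$ steps, the $i$-steps come first.

By maximality of $m$, the first non-pre-step of this path is among its first $m$ steps. By $(*)$ it is an $i$-step, and hence so are all steps before it. Let $\sigma$ be its target. ∎

**Lemma 3 (a committed thread finishes alone).** *Let $\sigma\in\mathcal L_i\cup\mathcal N_i$ have an error path of length at most $n$. Then at least one of the following holds.*

*(i) There is a path $\sigma\to_i^*p'\in\mathcal N_i$ whose states before $p'$ lie in $\mathcal L_i$, and $p'$ has an error path of length at most $n$.*

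*(ii) There is an infinite path of $i$-steps from $\sigma$ within $\mathcal L_i$.*

*If $i$ satisfies T1 or T2, then (i) holds.*

*Proof.* Let $\pi$ be the error path. While its first state lies in $\mathcal L_i$, perform the following round.

1. If $\pi$ contains no $i$-step, then $\mathrm{last}(\pi)\in\mathcal L_i$ by item 3. In that case append an $i$-step, which exists by item 2. The result is still an error path.
2. All states before the first $i$-step lie in $\mathcal L_i$, by item 3. Move this step to the front by repeated use of Lemma 1(b).
3. Execute this first step and delete it from $\pi$.

A round does not increase $|\pi|$. By item 5, the new first state lies in $\mathcal L_i\cup\mathcal N_i$. The executed steps therefore give (i) if the rounds stop, and (ii) otherwise. Condition T1 excludes (ii).

Now assume T2. Let $U$ be the set of states not $\cong$-equivalent to any state of $\mathcal L_i$, and let $h(\tau)$ be the least number of $i$-steps leading from $\tau$ to $U$. Since $\cong$ is a thread bisimulation that preserves $U$, the function $h$ is constant on $\cong$-classes. By T2 it is finite and positive on $\mathcal L_i$, and hence finite everywhere. When appending a step, choose one that lowers $h$ by one. Then appending and swapping leave $|\pi|+h(\mathrm{last}(\pi))$ unchanged, while deleting lowers it by one. So the rounds stop. ∎

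### A.2 Dynamic Reduction Theorem

*Proof of Theorem 1.* Every block step is a $\to$-path, which gives the direction from right to left. Since $e$ is arbitrary, it remains to prove the bound. We use strong induction on the length $n$ of an error path from $p\in\mathcal N$.

If $p\in\mathcal E_e$, no block step is needed. Otherwise Lemma 2 gives $p\to_i^+\sigma\in\mathcal L_i\cup\mathcal N_i$, where $\sigma$ has an error path of length at most $n-1$. Lemma 3(i) continues with $\sigma\to_i^*p'\in\mathcal N_i$, where $p'$ also has an error path of length at most $n-1$.

The inner states of the combined path from $p$ to $p'$ lie in $\mathcal R_i\cup\mathcal L_i$. By item 3, all other threads stay external along it. Thus $p\leadsto_i p'$ and $p'\in\mathcal N$. By induction, $p'$ reaches $\mathcal E_e$ in at most $n-1$ block steps. ∎

*Proof of Corollary 1.* Choose $e$ such that $p$ reaches $\mathcal E_e$, and carry out the same construction. If alternative (i) of Lemma 3 held each time, then $p$ would reach $\mathcal E_e$ by block steps. So, after finitely many block steps, Lemma 2 leads to a state $\sigma$ for which (ii) holds. All threads other than $i$ are external from the end of those block steps onwards, by item 3. This gives the required infinite path. ∎

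### A.3 Counterexample

*Proof of Proposition 1.* Let $\mathcal F_1$ and $\mathcal L_1$ consist of the states with first component $a$ and $b$, respectively. Let $\mathcal F_2$ and $\mathcal E_2$ consist of those with second component $0$ and $\bot$, respectively. The sets $\mathcal R_1,\mathcal E_1,\mathcal R_2,\mathcal L_2$ are empty.

Let $\cong_2$ be the identity, and let $\cong_1$ identify only $(a,\bot)$ and $(b,\bot)$. The only step from either of these two states is a 1-step to the other, so $\cong_1$ is a thread bisimulation.

Item 1 holds by construction, and item 2 holds because thread 1 can always move from $b$ to $a$. Items 3 and 7 hold because $\to_i$ and $\cong_i$ change only component $i$. Items 4 and 6 hold because $\mathcal E_1$ is empty, thread 2 has no step from $\bot$, and $\cong_2$ is the identity. Items 5 and 8 are vacuous.

The only instance of the premise of item 9 is $(b,0)\to_2(b,\bot)\to_1(a,\bot)$. It is matched by

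$$
(b,0)\to_1(b,0)\to_2(b,\bot)\cong_1(a,\bot).
$$

This second path is also the only one in which a step from a post phase is directly followed by a step of the other thread. It is matched in turn by the first, so the example satisfies the diagram of [7, Definition 4] as drawn, too.

Finally, $(a,0)\to_1(b,0)\to_2(b,\bot)\in\mathcal E$. Thread 2 has no step at $(a,0)$, and every block step of thread 1 from $(a,0)$ returns to $(a,0)$. Hence no error is reachable from $(a,0)$ by $\leadsto$. ∎
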